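\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\h}[1]{\mathrm{h}(#1)}
\newcommand{\AC}{(\alpha,v,m)\text{--}\mathcal{AC}^{n}}
\newcommand{\nx}{\lVert\bx\rVert_\alpha^\alpha}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Existence and Continuity of Differential Entropy for Bounded Densities with a Bounded Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghourchian, Gohari and Amini proved that, for densities on $\bR^n$ with a common upper bound and a common bound on the $\alpha$th moment, the differential entropy is finite and has an explicit modulus of continuity in total variation. We obtain both of their inequalities, with their constants, by integrating one scalar inequality whose proof takes one line. Their restriction on the distance between the densities is not needed. The same estimate gives the best possible leading term of the modulus at small distances.
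\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{hannon's} differential entropy $\h{p}=-\int p\log p$ \cite{Shannon48} can be infinite, and densities that are close in total variation can have very different entropies. Its \emph{existence} and its \emph{continuity} therefore both require assumptions on the densities.

Several such assumptions are known. Godavarti and Hero \cite{GH04} show that the entropies of a pointwise convergent sequence of densities converge if the densities and one of their moments are uniformly bounded. Piera and Parada \cite{PP09} work instead with bounded ratios of densities. Polyanskiy and Wu \cite{PW16} bound entropy differences by the Wasserstein distance, for smooth densities whose logarithmic gradient grows at most linearly.

Our subject is the theorem of Ghourchian, Gohari and Amini \cite{GGA17}. For densities bounded by $m$ with $\alpha$th moment below $v$, it gives an explicit bound on $|\h{p}|$ and a bound $c_1\delta+c_2\delta\log(1/\delta)$ on $|\h{p}-\h{q}|$, where $\delta=\lVert p-q\rVert_1\le m$. The two bounds have separate proofs in \cite{GGA17}. For the first, the random vector is rescaled, the entropy integral is truncated, and a truncated relative entropy is estimated. For the second, the vectors are rescaled again and an inequality from the proof of \cite[Theorem 17.3.3]{CT06} is invoked. An auxiliary random vector is then shown to lie in another class of the same type, so that the first bound applies to it. Recently, Godavarti \cite{God26} derived the qualitative convergence from Vitali's theorem, but without the rate. We know of no proof of the quantitative statement other than the original one.

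In this paper both bounds are read off from one estimate, applied to the pairs $(p,0)$ and $(p,q)$. No rescaling, truncation, auxiliary random vector or previous entropy inequality is used. The starting point is that, up to an additive constant, $\h{p}$ is the integral of the nonnegative weight $\log(m/u)$ over the region $0<u<p(\bx)$. An entropy difference is thus controlled by the weight of the region between two graphs, and one line of calculus bounds the weight of each vertical slice. The resulting proof needs no restriction on $\delta$. A third pair, $(p,\min\{p,q\})$, replaces $c_2=n/\alpha+2$ by $(n/\alpha+1)/2$, which is optimal as $\delta\to0$ whenever the class is nonempty.

The ingredients have precedents. From \cite{GGA17} we keep the generalized normal reference density and the plan of comparing the integrands pointwise, which goes back to Fannes \cite{Fannes73}. Our scalar inequality \eqref{eq:scalar} merges two familiar ones: its case $t=0$ is the elementary inequality behind the nonnegativity of relative entropy, and its case $m=1/\ue$, $\lambda=|s-t|$ is the inequality that \cite{GGA17} takes from \cite{CT06}. The saving comes from proving the merged form directly and leaving $\lambda$ free. Comparing a density with an exponentially decaying threshold is a classical device; see, e.g., \cite[Corollary 11]{God26}. The common part $\min\{p,q\}$ appears in coupling proofs for discrete entropy \cite{Sason13}. Finally, bounds involving the maximum entropy at a moment of order $1/\delta$ are known for quantum entropies under energy constraints \cite{Winter16,Shirokov23}.

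Section \ref{sec:def} fixes the notation and Section \ref{sec:main} states the results. The theorem of \cite{GGA17} is proved in Section \ref{sec:proof}, and its refinement in the appendix.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural, and $0\log0=0$. Integrals without limits are Lebesgue integrals over $\bR^n$. We fix $n\in\mathbb{N}$ and $\alpha,v,m>0$, and write $\nx=\sum_{i=1}^n|x_i|^\alpha$ and $\lVert f\rVert_1=\int|f|$.

\begin{definition}[Differential Entropy]
A probability density $p$ has a well-defined differential entropy if $p\log p$ is integrable. In that case $\h{p}:=-\int p\log p$.
\end{definition}

\begin{definition}[The Class of \cite{GGA17}]
A probability density $p$ on $\bR^n$ belongs to $\AC$ if
\begin{equation}\label{eq:class}
	\int\nx\,p(\bx)\ud\bx<v
	\quad\text{and}\quad
	\operatorname*{ess\,sup}_{\bx\in\bR^n}p(\bx)<m .
\end{equation}
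\end{definition}
Changing $p$ on a null set, we may assume that $p\le m$ everywhere.

\begin{definition}[Generalized Normal Density \cite{GK73}]
For $w>0$, put
\begin{equation}\label{eq:H}
	H(w):=\tfrac{n}{\alpha}\log\tfrac{\alpha w}{n}
	+n\log\left[2\Gamma\left(1+\tfrac1\alpha\right)\right]+\tfrac{n}{\alpha},
\end{equation}
and define $\phi_w:\bR^n\to(0,\infty)$ by
\begin{equation}\label{eq:phi}
	\log\frac{1}{\phi_w(\bx)}=H(w)+\frac{n}{\alpha}\left(\frac{\nx}{w}-1\right).
\end{equation}
\end{definition}
We have $\int\phi_w=1$, because $\int_{\bR}\ue^{-b|y|^\alpha}\ud y=2\Gamma(1+1/\alpha)\,b^{-1/\alpha}$ for $b>0$.

\section{Main Result}\label{sec:main}
The following is \cite[Theorem 1]{GGA17}, with the hypothesis $\delta\le m$ removed. The right side of \eqref{eq:cont} is read as $0$ when $\delta=0$.

\begin{theorem}\label{thm:main}
Every $p\in\AC$ has a well-defined differential entropy, and
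\begin{align}
	|\h{p}|\le{}&\tfrac{n}{\alpha}\left|\log\tfrac{\alpha v}{n}\right|+\log(\max\{1,m\})\nonumber\\
	&+n\log\left[2\Gamma\left(1+\tfrac1\alpha\right)\right]+\tfrac{n}{\alpha}+1.\label{eq:exist}
\end{align}
If $p,q\in\AC$ and $\delta=\lVert p-q\rVert_1$, then
\begin{equation}\label{eq:cont}
	|\h{p}-\h{q}|\le c_1\delta+c_2\,\delta\log\frac1\delta,
\end{equation}
where
\begin{align}
	c_1={}&\tfrac{n}{\alpha}\left|\log\tfrac{2\alpha v}{n}\right|+|\log(m\ue)|+\log\tfrac{\ue}{2}\nonumber\\
	&+n\log\left[2\Gamma\left(1+\tfrac1\alpha\right)\right]+\tfrac{n}{\alpha}+1,\label{eq:c1}\\
	c_2={}&\tfrac{n}{\alpha}+2.\label{eq:c2}
\end{align}
\end{theorem}

The rest of this section concerns the size of the constants, and is not used in the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
If $p,q\in\AC$ and $\delta=\lVert p-q\rVert_1>0$, then
\begin{equation}\label{eq:sharp}
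	|\h{p}-\h{q}|\le\frac{\delta}{2}\left[H(2v)+\log(2m\ue)+\left(\tfrac{n}{\alpha}+1\right)\log\frac1\delta\right].
\end{equation}
\end{theorem}

The next example shows that, for a nonempty class, no bound of the form \eqref{eq:cont} can hold with $c_2<(n/\alpha+1)/2$.

\begin{example}
Take any member of $\AC$, restrict it to a large ball and normalize. Since the inequalities \eqref{eq:class} are strict, this gives a density $q\in\AC$ of bounded support. Let $\theta=v-\int\nx\,q>0$. For small $\varepsilon>0$, define $R$ by $n(2R)^\alpha=\theta/\varepsilon$, let $r$ be the uniform density on $[R,2R]^n$, and put $p=(1-\varepsilon)q+\varepsilon r$.

The $\alpha$th moment of $p$ is at most $(1-\varepsilon)(v-\theta)+\theta<v$. Once $\varepsilon$ is small enough, $q$ and $r$ have disjoint supports and $\varepsilon R^{-n}<m$. Then $p\in\AC$, $\delta=2\varepsilon$, and, as $\varepsilon\to0$,
\begin{align*}
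	\h{p}-\h{q}
	={}&\varepsilon\log\tfrac1\varepsilon+(1-\varepsilon)\log\tfrac{1}{1-\varepsilon}\\
	&+\varepsilon\left(n\log R-\h{q}\right)\\
	={}&\tfrac12\left(\tfrac{n}{\alpha}+1\right)\delta\log\tfrac1\delta+O(\delta).
\end{align*}
\end{example}

\section{Proof of the Main Result}\label{sec:proof}
\subsection{The basic estimate}
For $0\le s\le m$, let
\begin{equation}\label{eq:F}
	F(s):=\int_0^s\log\frac{m}{u}\ud u=s\log(m\ue)-s\log s .
\end{equation}
The integrand is nonnegative, so $F$ is increasing, with $F(0)=0$.

\begin{lemma}\label{lem}
Let $f,g:\bR^n\to[0,m]$ be measurable, with $0<d:=\lVert f-g\rVert_1<\infty$ and $\int\nx\,|f-g|\le w<\infty$. Then
\begin{equation}\label{eq:basic}
	\int|F(f)-F(g)|\le d\left[\log\frac{m\ue}{d}+H\left(\frac{w}{d}\right)\right].
\end{equation}
\end{lemma}

\begin{IEEEproof}
For all $s,t\in[0,m]$ and $\lambda>0$,
\begin{equation}\label{eq:scalar}
	|F(s)-F(t)|\le|s-t|\log\frac{m}{\lambda}+\lambda .
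\end{equation}
Indeed, for $t\le s$, the left side minus the first term on the right is
\begin{equation*}
	\int_t^s\log\frac{\lambda}{u}\ud u\le\int_0^\lambda\log\frac{\lambda}{u}\ud u=\lambda,
\end{equation*}
since $\log(\lambda/u)$ is positive exactly on $(0,\lambda)$.

Now take $s=f(\bx)$, $t=g(\bx)$ and $\lambda=d\,\phi_{w/d}(\bx)$, and integrate over $\bx$. By \eqref{eq:phi},
\begin{align*}
	\int|F(f)-F(g)|\le{}&d\left[\log\frac{m}{d}+H\left(\frac{w}{d}\right)\right]+d\\
	&+\frac{n}{\alpha}\int|f-g|\left(\frac{d\,\nx}{w}-1\right),
\end{align*}
and the last integral is at most $d-d=0$.
\end{IEEEproof}

\subsection{Proof of \eqref{eq:exist}: Existence and boundedness}
Lemma \ref{lem} with $(f,g)=(p,0)$, $d=1$ and $w=v$ gives $\int|F(p)|\le\log(m\ue)+H(v)$. By \eqref{eq:F}, $p\log p$ is therefore integrable, and
\begin{equation}\label{eq:hF}
	\h{p}=\int F(p)-\log(m\ue)\le H(v).
\end{equation}
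Also $\h{p}\ge-\log m$, because $p\le m$. Every term on the right of \eqref{eq:exist} is nonnegative, as $\Gamma>1/2$ on $(0,\infty)$ (its minimum there is $0.8856\ldots$). Their sum is thus at least $\max\{H(v),\log m\}$, and \eqref{eq:exist} follows.

\subsection{Proof of \eqref{eq:cont}: Continuity}
If $\delta=0$, then $p=q$ a.e. Otherwise, Lemma \ref{lem} applies with $(f,g)=(p,q)$, $d=\delta$ and $w=2v$, since $|p-q|\le p+q$. With the identity in \eqref{eq:hF}, it gives
\begin{equation}\label{eq:ours}
	|\h{p}-\h{q}|\le\delta\left[H(2v)+\log(m\ue)+\left(\tfrac{n}{\alpha}+1\right)\log\frac1\delta\right].
\end{equation}
Dropping the absolute values in \eqref{eq:c1} shows that $c_1\ge H(2v)+\log(m\ue)+\log(\ue^2/2)$. Hence the right side of \eqref{eq:cont} exceeds that of \eqref{eq:ours} by at least $\delta\log\left(\ue^2/(2\delta)\right)$, which is positive because $\delta\le2$. This proves Theorem \ref{thm:main}.\hfill$\blacksquare$

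\appendix
\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
By symmetry, assume $\h{p}\ge\h{q}$, and let $g=\min\{p,q\}$. Since $p$ and $q$ have the same integral, $\lVert p-g\rVert_1=\delta/2$. Since $0\le p-g\le p$, Lemma \ref{lem} applies to $(p,g)$ with $d=\delta/2$ and $w=v$. As $F$ is increasing, $F(q)\ge F(g)$, so \eqref{eq:hF} and \eqref{eq:basic} give
\begin{align*}
	\h{p}-\h{q}&\le\int\left(F(p)-F(g)\right)\\
	&\le\frac\delta2\left[\log\frac{2m\ue}{\delta}+H\left(\frac{2v}{\delta}\right)\right].
\end{align*}
By \eqref{eq:H}, the last expression is the right side of \eqref{eq:sharp}.
\end{IEEEproof}

\end{document}
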